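\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\T{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\One}[1]{\mathbf 1\{#1\}}
\newcommand{\clone}{\textnormal{CLONE}}
\newcommand{\conch}{\textnormal{CONCH}}
\newcommand{\clasp}{\textnormal{CLASP}}

\title{Nested exchangeability tests that steer themselves:\\ changepoint localization in $\log\log n$ rounds}
\author{Claude}
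\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \clone{} method of Hore and Ramdas localizes a changepoint by testing exchangeability in $O(\log n)$ nested windows, whose common center is estimated from half of the sample. We ask whether the windows can find the change by themselves, using only their unordered contents. They can. Any steering of this kind retains finite-sample, distribution-free coverage with no sample splitting, and an interpolation rule reaches the localization rate of \clone{} with $\lceil\log_2\log_2 n\rceil$ windows. We then determine how fast steering can be. For known pre- and post-change laws, the optimal error after $k$ rounds has order $r(n/r)^{2^{-k-1}}$ until it reaches $1\vee r$, where $r^{-1/2}$ is the best signal-to-noise ratio of any score. Hence $\log_2\log_2 n+O(1)$ rounds are necessary and sufficient for every pair of laws that are neither equal nor mutually singular. If endpoints are moved one at a time, the leading constant depends on the tails of the likelihood ratio and takes every value in $[1,2]$. For a Gaussian mean shift away from the boundary, the number of cumulative-sum evaluations needed is $2\log_2\log_2 n+O(1)$, improving on the $O(\log n)$ of optimistic search.
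\end{abstract}

\section{Introduction}
A window that fails a test of exchangeability probably contains a change. \citet{clone} turn this observation into a confidence interval. Their method, \clone{}, estimates the changepoint on the odd-indexed observations. It then tests shrinking windows around that estimate on the even-indexed ones, halving the radius each time.

A permutation test conditions on the unordered contents of its window. Those contents are informative: the proportion of pre-change observations in a window tells us where in the window the change lies. This paper asks whether that information can replace the training split, and how quickly it leads to the changepoint.

\subsection{Problem setup}
The data are $X_1,\dots,X_n$, with values in a measurable space $\mathcal X$, and the changepoint is $\xi\in[n-1]$. Here $[K]=\{1,\dots,K\}$, and $(a,b]$ denotes the block $\{a+1,\dots,b\}$. We use the model of \citet{clone}.

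\begin{assumption}\label{ass:exch}
The vectors $(X_i)_{i\le\xi}$ and $(X_i)_{i>\xi}$ are exchangeable and independent of one another.
\end{assumption}

A \emph{cut} is an integer $c\in\{0,\dots,n\}$, which we picture as lying between $X_c$ and $X_{c+1}$. A set of cuts divides $[n]$ into blocks, called \emph{cells}. The block $(a,b]$ is \emph{uncut} if no cut satisfies $a<c<b$.

\begin{definition}\label{def:cut}
A \emph{cut procedure} works in rounds. Its initial transcript $\T_0$ consists of an independent random seed and the unordered sample. In round $j$, it chooses cuts as a function of $\T_{j-1}$. The transcript $\T_j$ adds these cuts and the unordered contents of all current cells.
\end{definition}

A function of unordered contents means a measurable function that is symmetric within each cell. An algorithm that adaptively evaluates cumulative sums $\sum_{i\le c}g(X_i)$, for any functions $g$, is a cut procedure with one cut per location $c$. So is an algorithm that adaptively evaluates a two-sample statistic comparing $(X_i)_{i\le c}$ with $(X_i)_{i>c}$.

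\subsection{Existing work}
The conformal methods of \citet{mcp} and \citet{conch} test each of the $n-1$ candidate locations. The latter method, \conch{}, can be run without splitting, but an estimate used in its score must then generally be recomputed for every permutation. \clone{} splits the sample and uses $O(\log n)$ tests.

On the computational side, the closest work is the optimistic search of \citet{kovacs}. It localizes a Gaussian mean shift at a nearly optimal rate from $O(\log n)$ evaluations of the CUSUM statistic. We know of no smaller count and no matching lower bound. Noisy binary search \citep{karp} and adaptive sampling \citep{lan} query individual observations, and so address a different problem.

Our steering rule adapts interpolation search in a sorted table \citep{peterson,perl}, whose $\log_2\log_2 n$ cost was proved optimal by \citet{yao}. There, each probe reveals on which side the target lies, whereas here it does not. Doubly exponential schedules also arise in batched bandits \citep{perchet}. Our estimate of a window's composition is the adjusted count used in quantification \citep{forman}. The coverage argument combines testing in order \citep[see][]{rosenbaum}, as in \clone{}, with the idea of steering by masked data \citep{adapt,star}. The lower bound uses the projection of \citet{hoeffding} to show that an unordered cell hides one observation. A similar effect underlies privacy amplification by shuffling \citep{erlingsson}.

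\subsection{Preview of our approach: \clasp{}}
Suppose a score $h$ has mean $1$ before the change, mean $0$ after it, and variances that sum to $r$. If $a\le\xi\le b$, then
\begin{equation}\label{eq:count}
 a+\sum_{i\in(a,b]}h(X_i)
\end{equation}
estimates $\xi$ with error of order $\sqrt{r(b-a)}$. It does not depend on the order of the observations in $(a,b]$. We can therefore replace a window of length $\ell$ by one of length about $\sqrt{r\ell}$, and leave the new window available for a permutation test. Each round takes the square root of $\ell/r$, so the scale $r$ is reached after about $\log_2\log_2(n/r)$ rounds. We call the method Changepoint Localization by Adaptively Steered Permutation tests (\clasp{}).

\subsection{Our contributions}
\begin{enumerate}[(i)]
\item Nested tests remain valid without sample splitting when the windows and scores are chosen by any cut procedure (Theorem~\ref{thm:valid}).
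\item With unknown laws and no labeled data, $\lceil\log_2\log_2 n\rceil$ windows give the localization rate of \clone{}. The underlying finite-sample bound needs only exchangeable segments (Theorem~\ref{thm:sharp}).
\item For known laws, we find the optimal error after $k$ rounds, with constants that do not depend on $n$, $k$ or the laws (Theorem~\ref{thm:rounds}). It follows that \clasp{} uses the optimal number of rounds up to an additive constant.
\item We also find the optimal error when cuts are made one at a time, under a tail condition on the likelihood ratio (Theorem~\ref{thm:single}). This determines the number of cumulative-sum evaluations needed for a Gaussian mean shift.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:method} gives the method and its coverage guarantee. Section~\ref{sec:rule} constructs and analyzes a steering rule. Section~\ref{sec:opt} contains the optimality results, and Section~\ref{sec:disc} discusses their scope. Proofs are in Appendix~\ref{app}.

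\section{Changepoint localization via steered windows}\label{sec:method}
Both the coverage guarantee and the lower bounds come from the following symmetry.

\begin{lemma}[Uncut blocks]\label{lem:uncut}
Fix the seed of a cut procedure. If a block $B$ is uncut after round $j$, then permuting the observations in $B$ does not change $\T_j$. Consequently, any function of $\T_j$ that vanishes whenever $B$ has been cut is a symmetric function of the observations in $B$.
\end{lemma}

\clasp{} builds windows $V_j=(a_j,b_j]$, with $V_0=(0,n]$ and $a_{j-1}\le a_j\le b_j\le b_{j-1}$. The two endpoints are the cuts of round $j$. The window $V_j$ meets both segments exactly when $\xi$ belongs to
\[
 I_j=\{a_j+1,\dots,b_j-1\}.
\]
For a real-valued statistic $S_j$ of the ordered window $X_{V_j}$, put
\begin{equation}\label{eq:p}
 p_j=\frac1{|V_j|!}\sum_{\pi}\One{S_j(\pi(X_{V_j}))\ge S_j(X_{V_j})},
\end{equation}
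where $\pi$ runs over the permutations of $V_j$. In particular, $p_j=1$ if $|V_j|\le1$.

\begin{algo}[\clasp{}]\label{alg}
The inputs are the data, a level $\alpha\in(0,1)$ and a number of rounds $k$. For $j=1,\dots,k$:
\begin{enumerate}[1.]
\item Choose $V_j\subseteq V_{j-1}$ from $\T_{j-1}$, and cut at its endpoints.
\item Choose $S_j$ from $\T_j$, and compute $p_j$ by \eqref{eq:p}.
\item If $p_j>\alpha$, stop and return $I^{\clasp}=I_{j-1}$.
\end{enumerate}
If all $k$ tests reject, return $I^{\clasp}=I_k$.
\end{algo}

The choices do not use the $p$-values, so we regard all $k$ windows as defined even when the algorithm stops early.

\begin{theorem}[Finite-sample coverage]\label{thm:valid}
Under Assumption~\ref{ass:exch}, for every $\xi\in[n-1]$ and every rule for choosing the windows and statistics in Algorithm~\ref{alg},
\[
 \P(\xi\in I^{\clasp})\ge1-\alpha.
\]
\end{theorem}

\begin{remark}[Learned scores]
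The statistic $S_j$ may use any classifier trained to separate the unordered sample to the left of $V_j$ from the one to its right. No retraining is needed across permutations. Once $V_j$ contains the change and has length $o(n)$, this classifier has $n-o(n)$ correctly labeled examples, and every observation near the change is still available for testing.
\end{remark}

\section{Designing a steering rule for \clasp{}}\label{sec:rule}
\subsection{Steering by interpolation}
Fix a measurable feature map $g$ from $\mathcal X$ to a separable Hilbert space, a margin $\eta\in(0,1/4]$ and an inflation factor $\lambda\ge1$. For a mean shift, take $g(x)=x$. A log-likelihood ratio or a kernel feature map is also allowed.

The first window is $V_1=(A,n-A]$ with $A=\lceil\eta n\rceil$. Let $\hat\mu_0$ and $\hat\mu_1$ be the averages of $g$ over the first and last $A$ observations. Let $v$ be the average of $\|g(X_i)-\bar g\|^2$ over the whole sample, where $\bar g$ is the sample mean. Define
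\[
 d=\hat\mu_0-\hat\mu_1,\qquad
 h(x)=\frac{\langle g(x)-\hat\mu_1,d\rangle}{\|d\|^2},\qquad
 \hat r=n\wedge\Bigl(1+\frac v{\|d\|^2}\Bigr),
\]
with $h=0$ and $\hat r=n$ if $d=0$. These are functions of $\T_1$.

For $j\in[k]$, let $\hat\xi_j$ be a point of $\{a_j,\dots,b_j\}$ nearest to the count \eqref{eq:count} computed on $V_j$. The next window is given by
\begin{equation}\label{eq:rule}
 R_j=\bigl\lceil\lambda\,2^{k-j}\,\hat r\,(n/\hat r)^{2^{-j}}\bigr\rceil,
 \qquad V_{j+1}=V_j\cap(\hat\xi_j-R_j,\ \hat\xi_j+R_j].
\end{equation}
The factor $2^{k-j}$ makes the failure probabilities summable over rounds. We test each window with the CUSUM statistic
\[
 S_j=\max_{a_j\le t\le b_j}\sum_{i\in(a_j,t]}\bigl(h(X_i)-\bar h_j\bigr),
\]
where $\bar h_j$ is the average of $h$ over $V_j$. The point estimate $\hat\xi_k$ requires no tests. Apart from $\bar g$ and $v$, it reads the cumulative sum of $g$ at no more than $2k$ locations.

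\subsection{Sharpness of \clasp{} intervals}
Let $\bar\mu_0,\bar\mu_1$ be the empirical means of $g$ on the two true segments. Let $\bar\sigma_0^2,\bar\sigma_1^2$ be the corresponding average squared distances from these means. Put
\[
 \bar r=1+\frac{\bar\sigma_0^2+\bar\sigma_1^2}{\|\bar\mu_0-\bar\mu_1\|^2},\qquad
 \rho_j=\lambda\,2^{k-j}\,\bar r\,(n/\bar r)^{2^{-j}},\qquad
 \gamma_j=\frac{2^{j-k}}\lambda+\frac1\eta\Bigl(\frac{4^{-k}}{\lambda^2}+\sqrt{\frac{\bar r}n}\Bigr).
\]
We write $\bar\P$ for probability conditional on the unordered contents of the two segments. Under $\bar\P$, these quantities are constants.

\begin{theorem}\label{thm:sharp}
Suppose Assumption~\ref{ass:exch} holds, with $\tau_0\le\xi/n\le1-\tau_0$ and $\eta\le\tau_0/2$. There is a constant $C$, depending only on $\tau_0$, such that whenever $\bar\mu_0\ne\bar\mu_1$,
\begin{align*}
 \bar\P\bigl(|\hat\xi_k-\xi|>12\rho_j\bigr)&\le C\gamma_j &&\text{for } j\in[k],\\
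 \bar\P\bigl(|I^{\clasp}|>12\rho_j\bigr)&\le C\gamma_j/\alpha &&\text{for } j\in[k-1].
\end{align*}
\end{theorem}

To compare with \clone{}, let the segments be i.i.d.\ from $P_0$ and $P_1$. These laws and $g$ may vary with $n$. Write $\mu_u=\E_{P_u}g$ and $\sigma_u^2=\E_{P_u}\|g-\mu_u\|^2$, and set
\[
 r_n=1\vee\frac{\sigma_0^2+\sigma_1^2}{\|\mu_0-\mu_1\|^2}.
\]
For real $g$, this is the localization scale $1\vee\mathrm{SNR}_n^{-2}$ of \citet{clone}.

\begin{corollary}\label{cor:iid}
Fix $\alpha$, $\lambda$ and $\tau_0$, and let $k\ge\log_2\log_2n-O(1)$. Suppose either that $\eta\le\tau_0/2$ is fixed and $r_n=o(n)$, or that $\eta=1/\log n$ and $r_n=o(n/\log^2n)$. Then, uniformly over $\tau_0\le\xi/n\le1-\tau_0$,
\[
 |\hat\xi_k-\xi|=\Op(r_n),\qquad |I^{\clasp}|=\Op(r_n).
\]
\end{corollary}

The second choice of $\eta$ needs no knowledge of $\tau_0$. Neither choice needs the score to be centered between its two means. Moreover, one feature map can serve all fixed pairs of laws. If a countable algebra $\{A_1,A_2,\dots\}$ generates the $\sigma$-field of $\mathcal X$, then $g(x)=(2^{-l}\One{x\in A_l})_{l\ge1}$ gives $r_n=O(1)$ for every fixed $P_0\ne P_1$.

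\section{Oracle rates and optimality}\label{sec:opt}
We now let the procedure know $P_0\ne P_1$, and we no longer require its cuts to be nested. Write $\P_\xi=P_0^{\otimes\xi}\otimes P_1^{\otimes(n-\xi)}$ and $\Xi_n=[n/4,3n/4]\cap\mathbb Z$. Estimates are integer-valued functions of the final transcript.

For $x,y>0$, define
\begin{equation}\label{eq:omega}
 \omega^2(x,y)=\inf\bigl\{x\Var_{P_0}h+y\Var_{P_1}h:\ \E_{P_0}h=1,\ \E_{P_1}h=0\bigr\},
 \qquad r_*=\omega^2(1,1).
\end{equation}
This is the smallest variance of the count \eqref{eq:count} in a window with $x$ pre-change and $y$ post-change observations. It is nondecreasing in each argument, and $\omega^2(cx,cy)=c\,\omega^2(x,y)$. The number $r_*$ is the smallest value of $\mathrm{SNR}^{-2}$ over all real scores. By Lemma~\ref{lem:omega}, the infimum is attained, $r_*$ is finite, and $r_*=0$ exactly when the laws are mutually singular. In that case the unordered sample already determines $\xi$.

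\subsection{The optimal error after $k$ rounds}
\begin{theorem}\label{thm:rounds}
Fix $\gamma\in(0,1)$ and an integer $m\ge2$. There are $c,C>0$, depending only on $(\gamma,m)$, with the following property. Let $0<r_*\le n$ and $k\ge0$, and put
\[
 w=r_*(n/r_*)^{2^{-k-1}}.
\]
\begin{enumerate}[(i)]
\item Some procedure with $k$ nested windows satisfies $\P_\xi(|\hat\xi-\xi|\le Cw)\ge1-\gamma$ for all $\xi\in[n-1]$.
\item If $cw\ge1\vee r_*$, every procedure with $k$ rounds of at most $m$ cuts each satisfies
\[
 \frac1{|\Xi_n|}\sum_{\xi\in\Xi_n}\P_\xi(|\hat\xi-\xi|\le cw)\le\gamma.
\]
\end{enumerate}
\end{theorem}

The condition in (ii) fails only when $w$ is already at most a constant times $1\vee r_*$. Up to that point, no use of the cell contents improves on a sum of scores by more than a constant factor. Theorem~\ref{thm:sharp} with $j=k$ has exponent $2^{-k}$. Thus, for a feature whose signal-to-noise ratio has optimal order, not knowing the laws costs at most one round.

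\begin{corollary}\label{cor:rounds}
Let $P_0$ and $P_1$ be fixed, distinct and not mutually singular. Error $\Op(1)$, uniformly over $\Xi_n$, is attainable with $k_n$ rounds of two cuts if and only if
\[
 k_n\ge\log_2\log_2n-O(1).
\]
The same condition is necessary and sufficient for some instance of Algorithm~\ref{alg} to have length $\Op(1)$, uniformly over $\Xi_n$.
\end{corollary}

\subsection{One cut at a time}
A round of \clasp{} makes two cuts. Could a procedure save cuts by inspecting the result of each before placing the next? The answer depends on how informative a very lopsided window is.

\begin{assumption}\label{ass:tail}
For some $s\in[0,1]$, $r>0$ and $K\ge1$, and all $x,y>0$,
\[
 K^{-1}\le\frac{\omega^2(x,y)}{r\,(x\wedge y)^{1-s}(x\vee y)^s}\le K.
\]
\end{assumption}

Let $f_0,f_1$ be densities of $P_0,P_1$ with respect to a common measure, and let $L=f_0/f_1\in[0,\infty]$.

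\begin{proposition}\label{prop:tail}
Let $P_0$ and $P_1$ be distinct and not mutually singular. If $\chi^2(P_0\Vert P_1)$ and $\chi^2(P_1\Vert P_0)$ are finite, Assumption~\ref{ass:tail} holds with $s=1$. If $P_0(L>t)\asymp P_1(1/L>t)\asymp t^{-s}$ as $t\to\infty$, for some $s\in[0,1)$, it holds with that $s$.
\end{proposition}

For example, a Gaussian mean shift has $s=1$, and a change from $\mathrm{Unif}[0,2]$ to $\mathrm{Unif}[1,3]$ has $s=0$. A change from $\mathrm{Beta}(1,b)$ to $\mathrm{Beta}(b,1)$ with $b>2$ has $s=1/(b-1)$.

Define exponents by
\begin{equation}\label{eq:e}
 e_{-1}=e_0=1,\qquad e_j=\tfrac12\bigl\{(1-s)e_{j-1}+s\,e_{j-2}\bigr\}\quad(j\ge1),
\end{equation}
and let $\theta_s=\frac14\{1-s+\sqrt{(1-s)^2+8s}\}$ be the positive characteristic root of this recursion.

\begin{theorem}\label{thm:single}
Suppose Assumption~\ref{ass:tail} holds with $r\le n$, and fix $\gamma\in(0,1)$. There are $c,C>0$, depending only on $(\gamma,K)$, such that the following hold for all $k\ge0$, with $w=r(n/r)^{e_{k+1}}$.
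\begin{enumerate}[(i)]
\item Some procedure with $k$ sequential cuts satisfies $\P_\xi(|\hat\xi-\xi|\le Cw)\ge1-\gamma$ for all $\xi\in[n-1]$.
\item If $cw\ge1\vee r$, every procedure with $k$ sequential cuts satisfies
\[
 \frac1{|\Xi_n|}\sum_{\xi\in\Xi_n}\P_\xi(|\hat\xi-\xi|\le cw)\le\gamma.
\]
\end{enumerate}
For fixed laws, error $\Op(1)$, uniformly over $\Xi_n$, is attainable with $k_n$ sequential cuts if and only if
\begin{equation}\label{eq:count-single}
 k_n\ge\frac{\log_2\log_2n}{\log_2(1/\theta_s)}-O(1).
\end{equation}
\end{theorem}

Since $\theta_0=1/2$ and $\theta_1=1/\sqrt2$, the examples above realize every leading constant in $[1,2]$.

\begin{remark}[Gaussian mean shift]
For $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$ with $0<\delta\le1$, both $\chi^2$ divergences equal $e^{\delta^2}-1\le2\delta^2$. The linear score gives $\omega^2(x,y)\le(x+y)/\delta^2$. By \eqref{eq:chi}, Assumption~\ref{ass:tail} holds with $s=1$, $r=\delta^{-2}$ and $K=2$. The optimal error from $k$ cuts therefore has order
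\[
 \delta^{-2}(n\delta^2)^{2^{-\lfloor k/2\rfloor-1}}
\]
in the range covered by Theorem~\ref{thm:single}. For any fixed nonzero shift, bounded error requires $2\log_2\log_2n-O(1)$ evaluations of the cumulative sum or of the CUSUM statistic. Corollary~\ref{cor:iid} attains this count up to an additive constant, with unknown means and variance, given the overall sample variance $v$.
\end{remark}

\section{Discussion}\label{sec:disc}
The symmetry of uncut blocks lets a procedure choose its windows from the same data that it tests. It also limits each round to halving the exponent of the error.

These results count rounds and cuts. Forming the cumulative sums still takes one pass through the data, as it does for optimistic search. The lower bounds do not apply to a reference estimate that reads the order of a training split, and a method with such a reference could also use fewer tests by thinning its radius grid. Under second moments alone, Theorem~\ref{thm:sharp} gives a tail bound of order $1/\log M$ for lengths above $M\bar r$, which is weaker than the order $1/M$ proved for \clone{}. We have not optimized constants or studied the method numerically.

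Two questions remain open. The first is the number of cuts needed when the laws are unknown and the change is close to the boundary. The second concerns likelihood ratios whose two tails have different indices, where moving the endpoints alternately may be suboptimal.

\appendix
\section{Proofs}\label{app}
\subsection{Proving validity of \clasp{}}
\subsubsection{Proof of Lemma~\ref{lem:uncut}}
Suppose $B$ is uncut after round $j$ on input $\mathbf x$, and obtain $\mathbf x'$ by permuting the entries in $B$. The two inputs give the same $\T_0$. If they give the same $\T_{i-1}$ for some $i\le j$, they lead to the same cuts in round $i$. The block $B$ still lies in one cell, so they give the same $\T_i$. This proves the first claim.

Exchanging the roles of $\mathbf x$ and $\mathbf x'$ shows that $B$ is cut on one input exactly when it is cut on the other. This gives the second claim.\hfill$\square$

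\subsubsection{Proof of Theorem~\ref{thm:valid}}
Condition on the seed, and let $J$ be the first $j$ with $\xi\notin I_j$. Since the sets $I_j$ are nested and $\xi\in I_0$, noncoverage implies $1\le J\le k$ and $p_J\le\alpha$.

Fix $j\in[k]$ and integers $a\le b$ with $\xi\le a$ or $\xi\ge b$. Let $E=\{J=j,\ a_j=a,\ b_j=b\}$. This event is determined by $\T_j$, and on it the block $(a,b]$ is uncut after round $j$. By Lemma~\ref{lem:uncut}, permuting this block preserves $E$, and on $E$ it preserves the choice of $S_j$.

The block lies in one segment, so such a permutation also preserves the law of the data. For a fixed statistic and fixed contents, at most a fraction $\alpha$ of the permutations make \eqref{eq:p} at most $\alpha$. Averaging over permutations gives $\P(E,\ p_j\le\alpha)\le\alpha\P(E)$. The events $E$ are disjoint, and summing over $(j,a,b)$ finishes the proof.\hfill$\square$

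\subsection{Proving sharpness of \clasp{}}
\subsubsection{Proof of Theorem~\ref{thm:sharp}}
We work under $\bar\P$, so each segment is a uniformly random ordering of fixed values. The constant $C$ depends only on $\tau_0$ and may change between lines. The bounds are trivial unless $\bar r/n$ is small. Since $\bar r\ge1$, we may assume $5\bar r\le n$ and $\tau_0n\ge4$. Put $\kappa=\tau_0/5\le1/10$. Then $A\le3\tau_0n/4$, so $V_1$ contains at least $\kappa n$ observations from each segment.

Let $\delta=\|\bar\mu_0-\bar\mu_1\|$. For $i$ in segment $u$, write $Z_i=(g(X_i)-\bar\mu_u)/\delta$. For $y>0$, define
\[
 M(y)=\max_{\xi-y\le a\le\xi}\Bigl\|\sum_{i\in(a,\xi]}Z_i\Bigr\|
 +\max_{\xi\le b\le\xi+y}\Bigl\|\sum_{i\in(\xi,b]}Z_i\Bigr\|,
 \qquad
 Q(y)=y+\sum_{i\in(\xi-\lfloor y\rfloor,\xi+\lfloor y\rfloor]}\|Z_i\|^2,
\]
omitting indices outside $[n]$. Lemma~\ref{lem:max} and the definition of $\bar r$ give
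\begin{equation}\label{eq:MQ}
 \bar\P(M(y)>x)\le32y\bar r/x^2,\qquad \bar\E\,Q(y)\le y\bar r.
\end{equation}

\paragraph{Step 1: The margins give the right scale.}
Let $\epsilon=\max_u\|\hat\mu_u-\bar\mu_u\|/\delta$. The variance formula for sampling without replacement gives $\bar\E\epsilon^2\le\bar r/(\eta n)$. On $\{\epsilon\le1/4\}$, we have $\delta/2\le\|d\|\le3\delta/2$. With $\tau=\xi/n$,
\[
 v=\tau\bar\sigma_0^2+(1-\tau)\bar\sigma_1^2+\tau(1-\tau)\delta^2,
\]
so $\tau_0\bar r/2\le v/\delta^2\le\bar r$. On the same event, it follows that $\kappa\bar r\le\hat r\le5\bar r$, and hence
\[
 \kappa\rho_i\le R_i\le6\rho_i\qquad(i\in[k]).
\]
In particular, $|V_i|\le y_i$, where $y_1=n$ and $y_i=12\rho_{i-1}$ for $i\ge2$.

\paragraph{Step 2: The windows track the change.}
If $a_i\le\xi\le b_i$, the count \eqref{eq:count} on $V_i$ differs from $\xi$ by
\[
 \frac1{\|d\|^2}\Bigl\langle\sum_{l\in(a_i,\xi]}(g(X_l)-\hat\mu_0)+\sum_{l\in(\xi,b_i]}(g(X_l)-\hat\mu_1),\ d\Bigr\rangle.
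\]
Passing to a nearest point of $\{a_i,\dots,b_i\}$ at most doubles the error. On $\{\epsilon\le1/4\}$, we therefore have
\begin{equation}\label{eq:track}
 |\hat\xi_i-\xi|\le4\{M(y_i)+y_i\epsilon\}.
\end{equation}
Let $G$ be the event that $\epsilon\le1/4$ and that $M(y_i)\vee y_i\epsilon\le\kappa\rho_i/16$ for all $i\le j$. Since $y_i\le12\rho_{i-1}$ also for $i=1$, \eqref{eq:MQ} bounds the probability that a condition on $M$ fails by
\[
 C\sum_{i\le j}\frac{\rho_{i-1}\bar r}{\rho_i^2}=C\sum_{i\le j}\frac{2^{i-k+1}}\lambda\le C\,\frac{2^{j-k}}\lambda.
\]
For the conditions on $\epsilon$, note that $y_1/\rho_1=2^{1-k}\lambda^{-1}(n/\bar r)^{1/2}$, while $y_i/\rho_i\le24(n/\bar r)^{1/4}$ for $i\ge2$. One application of Markov's inequality to $\epsilon^2$ bounds their failure probability by $C\eta^{-1}(4^{-k}\lambda^{-2}+\sqrt{\bar r/n})$. Thus $\bar\P(G^c)\le C\gamma_j$.

The radii $R_i$ are nonincreasing. On $G$, induction using \eqref{eq:rule} and \eqref{eq:track} gives, for every $i\le j$,
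\begin{equation}\label{eq:balance}
 |\hat\xi_i-\xi|\le R_i/2,\qquad
 (\xi-a_{i+1})\wedge(b_{i+1}-\xi)\ge\kappa n\wedge(R_i/2).
\end{equation}
Nestedness gives $|\hat\xi_k-\hat\xi_j|\le R_j$. Hence $|\hat\xi_k-\xi|\le9\rho_j$ on $G$, proving the first bound.

\paragraph{Step 3: The first $j+1$ tests reject.}
Let $j<k$ and work on $G$. Consider one of $V_1,\dots,V_{j+1}$, of length $\ell$, with $x$ pre-change and $y$ post-change observations. By \eqref{eq:balance} and $|V_{i+1}|\le n\wedge2R_i$,
\[
 x\wedge y\ge\kappa\ell,\qquad \ell\ge\ell_0:=\kappa(n\wedge\rho_j).
\]
Up to a constant common to all $l$, we have $h(X_l)=\beta\One{l\le\xi}+\langle Z_l,d'\rangle$, where $d'=\delta d/\|d\|^2$ and $\beta=\langle\bar\mu_0-\bar\mu_1,d\rangle/\|d\|^2$. Since $\epsilon\le1/4$, we have $\|d'\|\le2$ and $2/9\le\beta\le2$. Evaluating the CUSUM at $\xi$ shows that the observed statistic satisfies
\[
 S\ge\beta xy/\ell-2M(\ell)\ge\kappa\ell/9-2M(\ell).
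\]
The centered sum of squares of $h$ in the window is at most $8Q(\ell)$. If $M(\ell)\le\kappa\ell/36$, then $S\ge\kappa\ell/18$. Lemma~\ref{lem:max}, applied to a random permutation of the window, then bounds the $p$-value by
\begin{equation}\label{eq:pbound}
 \frac{64Q(\ell)}{S^2}\le\Bigl(\frac{144}{\kappa\ell}\Bigr)^2Q(\ell).
\end{equation}

Let $H$ be the event that $M(z)\le\kappa z/72$ and $Q(z)\le\alpha(\kappa z/288)^2$ for every $z\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$. By \eqref{eq:MQ}, Markov's inequality and a geometric sum,
\[
 \bar\P(H^c)\le\frac{C\bar r}{\alpha\ell_0}\le\frac{C\gamma_j}\alpha,
\]
where we used $\rho_j\ge\lambda2^{k-j}\bar r$. Every $\ell\ge\ell_0$ has such a $z$ in $[\ell,2\ell]$, and $M$ and $Q$ are nondecreasing. On $G\cap H$, the bound \eqref{eq:pbound} therefore applies and is at most $\alpha$ for each of the first $j+1$ windows. Consequently, $|I^{\clasp}|\le|V_{j+1}|\le12\rho_j$.\hfill$\square$

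\subsubsection{Proof of Corollary~\ref{cor:iid}}
We have $\E\|\bar\mu_u-\mu_u\|^2\le\sigma_u^2/(\tau_0n)$ and $\E\bar\sigma_u^2\le\sigma_u^2$. Since $r_n=o(n)$, it follows that $\|\bar\mu_0-\bar\mu_1\|\ge\|\mu_0-\mu_1\|/2$ with probability tending to one, and that $\bar r=\Op(r_n)$.

The condition on $k$ gives $2^{-k}=O(1/\log n)$. Fix $l\ge1$ and take $j=k-l$. Then $\rho_j\le\lambda2^ln^{2^{l-k}}\bar r\le C_l\bar r$, with $C_l$ independent of $n$. Under either choice of $\eta$, we also have $\gamma_j=2^{-l}/\lambda+o_{\P}(1)$. Apply Theorem~\ref{thm:sharp}, let $n\to\infty$ using bounded convergence, and then let $l\to\infty$. All bounds are uniform in $\xi$.\hfill$\square$

\subsubsection{Auxiliary lemma}
The following is a standard form of Kolmogorov's inequality for sampling without replacement.

\begin{lemma}\label{lem:max}
Let $z_1,\dots,z_N$ be vectors in a Hilbert space that sum to zero, and let $\sigma^2=N^{-1}\sum_i\|z_i\|^2$. Let $T_l$ be the sum of the first $l$ vectors in a uniformly random ordering. For $x,y>0$,
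\[
 \P\Bigl(\max_{0\le l\le y\wedge N}\|T_l\|\ge x\Bigr)\le\frac{8y\sigma^2}{x^2}.
\]
\end{lemma}
\begin{proof}
The sequence $T_l/(N-l)$, $l<N$, is a martingale. For an integer $1\le m\le N/2$, we have $\E\|T_m\|^2=m(N-m)\sigma^2/(N-1)$. Doob's inequality gives
\[
 \P\Bigl(\max_{l\le m}\|T_l\|\ge x\Bigr)\le\frac{N^2m\sigma^2}{(N-m)(N-1)x^2}\le\frac{4m\sigma^2}{x^2}.
\]
This covers $y\le N/2$. For $y>N/2$, apply it from both ends, using that $-T_l$ is the sum of the last $N-l$ vectors.
\end{proof}

\subsection{Proving the oracle rates}
We prove Theorems~\ref{thm:rounds} and~\ref{thm:single} together, and call them the \emph{batch} and \emph{sequential} cases. In the batch case, set $r=r_*$, $s=0$ and $K=1$, so that $e_j=2^{-j}$ for $j\ge0$. In that case we use the inequalities of Assumption~\ref{ass:tail} only at $x=y$, where they hold for every pair because $\omega^2(x,x)=r_*x$. In the sequential case, set $m=1$.

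Put $q=k+1$ and $N=n/r\ge1$. For $-1\le j\le q$, define
\[
 w_j=rN^{e_j},\qquad t_j=e_j/e_q.
\]
Thus $w_{-1}=w_0=n$ and $w_q=w$. By induction, $e_j$ is nonincreasing, and so \eqref{eq:e} gives $e_{j-1}/2\le e_j\le e_{j-2}/2$ for $j\ge1$. For $j\in[q]$, it follows that
\begin{equation}\label{eq:facts}
 w_j^2=r\,w_{j-1}^{1-s}w_{j-2}^s,\qquad t_{j-2}\le4t_j,\qquad t_j\ge2^{\lfloor(q-j)/2\rfloor}.
\end{equation}

\subsubsection{Proof of part (i) of Theorems~\ref{thm:rounds} and~\ref{thm:single}}
Let $D_j=\lambda t_jw_j$, with $\lambda\ge1$. This sequence is nonincreasing, and $D_{-1}=D_0\ge n$. Start from $(a,b]=(0,n]$. At stage $j\in[q]$, let $\tilde\xi_j$ be a point of $\{a,\dots,b\}$ nearest to the count \eqref{eq:count}, computed with a score $h_j$ chosen below. If $j<q$, round $j$ then uses the updates
\[
 a\leftarrow a\vee(\tilde\xi_j-\lfloor D_j\rfloor),\qquad b\leftarrow b\wedge(\tilde\xi_j+\lfloor D_j\rfloor).
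\]
In the batch case, we make both updates. In the sequential case, we make the first for odd $j$ and the second for even $j$. The output is $\tilde\xi_q$.

Say that stage $j$ succeeds if $|\tilde\xi_j-\xi|\le D_j$. If all earlier stages succeed, then at stage $j$ we have $0\le\xi-a\le x_j$ and $0\le b-\xi\le y_j$. Here $x_j=y_j=2D_{j-1}$ in the batch case. In the sequential case, $x_j$ and $y_j$ are $2D_{j-1}$ and $2D_{j-2}$, in an order determined by the parity of $j$. Choose $h_j$ to attain the infimum \eqref{eq:omega} at $(x_j,y_j)$. This choice is deterministic.

A first failure at stage $j$ requires the count to be off by more than $D_j/2$. Then a centered partial sum of $h_j$, running from $\xi$ at most $x_j$ steps to the left or at most $y_j$ steps to the right, exceeds $D_j/4$ in absolute value. By Kolmogorov's inequality and \eqref{eq:facts}, this has probability at most
\begin{equation}\label{eq:fail}
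 \frac{16\,\omega^2(x_j,y_j)}{D_j^2}\le\frac{32K\lambda t_{j-2}w_j^2}{\lambda^2t_j^2w_j^2}\le\frac{128K}{\lambda t_j}.
\end{equation}
Since $\sum_{j=1}^q1/t_j\le4$, the claim follows with $C=\lambda=512K/\gamma$.\hfill$\square$

\subsubsection{Proof of part (ii) of Theorems~\ref{thm:rounds} and~\ref{thm:single}}
\paragraph{Step 1: Decompose by the first close cut.}
Let $c\le1/16$ be chosen at the end, and put $u_j=cw_j/t_j$. The hypothesis $cw\ge1\vee r$ says that $u_q\ge1$ and $N^{e_q}\ge1/c$. The function $z\mapsto N^z/z$ is increasing for $z\log N\ge1$. Therefore
\[
 1\le u_q\le\dots\le u_0=u_{-1}\le n/16.
\]
Regard $\hat\xi$ as the only cut of an additional round $q$. For $\xi\in\Xi_n$, let $F_{j,\xi}$ be the indicator that $j$ is the first round to have a cut within distance $u_j$ of $\xi$. This is a function of $\T_{j-1}$. For every input,
\begin{equation}\label{eq:F}
 \One{|\hat\xi-\xi|\le cw}\le\sum_{j=1}^qF_{j,\xi},\qquad
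 \sum_{\xi\in\Xi_n}F_{j,\xi}\le m(2u_j+1)\le3mu_j.
\end{equation}

\paragraph{Step 2: Find an uncut block.}
Fix $j\in[q]$. Let $u'=u_{j-1}$ in the batch case and $u'=u_{j-2}$ in the sequential case. Put $x=\lfloor u_{j-1}\rfloor$ and $y=\lfloor u'\rfloor$, so that $1\le x\le y$. If $F_{j,\xi}=1$, at least one of
\[
 B^+=(\xi-x,\xi+y],\qquad B^-=(\xi-y,\xi+x]
\]
is uncut after round $j-1$. In the batch case, this holds because all earlier cuts are farther than $u_{j-1}$ from $\xi$. In the sequential case, only the cut of round $j-1$ can be within $u_{j-2}$ of $\xi$. It lies on one side of $\xi$, at distance greater than $x$.

Let $F^\pm_{j,\xi}$ be $F_{j,\xi}$ times the indicator that $B^\pm$ is uncut after round $j-1$. Then $F_{j,\xi}\le F^+_{j,\xi}+F^-_{j,\xi}$. By Lemma~\ref{lem:uncut}, $F^\pm_{j,\xi}$ is symmetric in $B^\pm$, and so is its average over the seed. By \eqref{eq:facts},
\begin{equation}\label{eq:omlow}
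 \omega^2(x,y)\wedge\omega^2(y,x)\ge\frac{r\,u_{j-1}^{1-s}u_{j-2}^s}{2K}\ge\frac{cw_j^2}{8Kt_j}.
\end{equation}

\paragraph{Step 3: Slide the changepoint inside the block.}
Write $\epsilon_j=(c/t_j)^{1/4}\le1/2$ and $H=u_j/\epsilon_j=\epsilon_j^3w_j$. In both cases,
\[
 \frac{u'}{u_j}\ge\frac{N^{e_j}}4\ge\frac{c^{-t_j}}4\ge\frac{t_j}{4c}=\frac1{4\epsilon_j^4}.
\]
Hence $H\le4\epsilon_j^3u'\le u'/2\le y/2+1$. Each index $i$ with $\xi<i\le\xi+H$ thus has at least $x$ indices of $B^+$ weakly to its left, and at least $y/2$ weakly to its right. Also, $\omega(x,y/2)\ge\omega(x,y)/\sqrt2$. For integers $0\le l\le H$, applying Lemma~\ref{lem:slide} $l$ times and using \eqref{eq:omlow} gives
\begin{equation}\label{eq:slide}
 \E_\xi F^+_{j,\xi}\le\E_{\xi+l}F^+_{j,\xi}+\frac{\sqrt2\,H}{\omega(x,y)}
 \le\E_{\xi+l}F_{j,\xi}+4\sqrt K\,\epsilon_j.
\end{equation}

\paragraph{Step 4: Average over locations and shifts.}
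The pairs $(\xi+l,\xi)$ are distinct. By \eqref{eq:F},
\[
 \sum_{\xi\in\Xi_n}\sum_{l=0}^{\lfloor H\rfloor}\E_{\xi+l}F_{j,\xi}
 \le\sum_{\xi'\in[n-1]}\E_{\xi'}\sum_{\xi\in\Xi_n}F_{j,\xi}\le3mnu_j.
\]
There are at least $H$ shifts, and $|\Xi_n|\ge n/3$ because $n\ge16$. Averaging \eqref{eq:slide} yields
\[
 \frac1{|\Xi_n|}\sum_{\xi\in\Xi_n}\E_\xi F^+_{j,\xi}\le(9m+4\sqrt K)\,\epsilon_j.
\]
Sliding to the left gives the same bound for $F^-_{j,\xi}$. Finally, \eqref{eq:facts} implies $\sum_{j=1}^qt_j^{-1/4}\le2/(1-2^{-1/4})<13$. The average of $\P_\xi(|\hat\xi-\xi|\le cw)$ over $\Xi_n$ is therefore at most $26(9m+4\sqrt K)c^{1/4}$. Choose $c$ to make this equal to $\gamma$.\hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:rounds} and of \eqref{eq:count-single}}
Sufficiency in Corollary~\ref{cor:rounds} follows from Corollary~\ref{cor:iid}, with $g$ the indicator of a set on which $P_0$ and $P_1$ differ. If the condition on $k_n$ fails, then $n^{2^{-k_n}}\to\infty$ along a subsequence, and Theorem~\ref{thm:rounds}(ii) rules out error $\Op(1)$. For intervals, view the last left endpoint $a_{k_n}$ as an estimate. Whenever $\xi\in I^{\clasp}$, we have $|I^{\clasp}|\ge|a_{k_n}-\xi|$. By Theorems~\ref{thm:valid} and~\ref{thm:rounds}(ii), the length exceeds $cw\to\infty$ with average probability at least $1-\alpha-\gamma$. Take $\gamma<1-\alpha$.

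For \eqref{eq:count-single}, induction on \eqref{eq:e} gives $\theta_s^{j+1}\le e_j\le\theta_s^j$. The stated condition is thus equivalent to $N^{e_q}=O(1)$, and necessity follows from part (ii).

For sufficiency, use the procedure from part (i) with $\lambda=1$, and fix $l\ge1$. Suppose the first $q-l$ stages succeed. The final estimate and $\xi$ then lie between the endpoints obtained in round $q-l$, so their distance is at most
\[
 4D_{q-l-1}\le2^{l+3}rN^{2^{l+1}e_q}.
\]
For fixed $l$, this is bounded in $n$. By \eqref{eq:facts} and \eqref{eq:fail}, the probability that one of those stages fails tends to zero as $l\to\infty$, uniformly in $n$ and $\xi$.\hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:tail}}
Monotonicity and homogeneity give
\begin{equation}\label{eq:trivial}
 r_*(x\wedge y)\le\omega^2(x,y)\le r_*(x\vee y).
\end{equation}
Suppose both $\chi^2$ divergences are finite. For $h$ as in \eqref{eq:omega}, the Cauchy--Schwarz inequality gives $1\le\chi^2(P_0\Vert P_1)\Var_{P_1}h$, and likewise with the laws exchanged. Hence
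\begin{equation}\label{eq:chi}
 \omega^2(x,y)\ge\frac x{\chi^2(P_1\Vert P_0)}+\frac y{\chi^2(P_0\Vert P_1)},
\end{equation}
which, with \eqref{eq:trivial}, proves the first claim.

For the second claim, symmetry, homogeneity and \eqref{eq:trivial} reduce the problem to showing that $\omega^2(x,1-x)\asymp x^{1-s}$ as $x\downarrow0$. Consider the integral $\mathcal I(x)$ in Lemma~\ref{lem:omega}, for $x\le1/2$. On $\{L\le2\}$, its integrand is at most $2f_1$. On $\{L>2\}$, the integrand is within absolute constant factors of $f_0\,(L\wedge x^{-1})$. The tail assumption gives
\[
 \mathcal I(x)\asymp\int_0^{1/x}P_0(L>t)\,dt\asymp x^{s-1}.
\]
For $s>0$, Lemma~\ref{lem:omega} now gives the claim, since $x=o(x^{1-s})$. For $s=0$, it gives the upper bound, and \eqref{eq:trivial} gives the lower bound.\hfill$\square$

\subsubsection{Auxiliary lemmas}
\begin{lemma}[Moving the change by one step]\label{lem:slide}
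Let $F:\mathcal X^n\to[0,1]$ be measurable and symmetric in the block $(a,b]$, and let $a<i\le b$. Then
\[
 |\E_iF-\E_{i-1}F|\le\frac1{\omega(i-a,\ b-i+1)}.
\]
\end{lemma}
\begin{proof}
Let $h(z)$ be the expectation of $F$ when $X_i=z$, the earlier observations are drawn from $P_0$, and the later ones from $P_1$, all independently. The difference to be bounded is $D=\E_{P_0}h-\E_{P_1}h$.

Under $\P_i$, symmetry gives $\E_i[F\mid X_l]=h(X_l)$ for each $l\in(a,i]$. After centering, these are the projections of $F$ onto mutually orthogonal subspaces. Bessel's inequality gives $(i-a)\Var_{P_0}h\le\Var_{\P_i}F\le1/4$. The same argument under $\P_{i-1}$, for $i\le l\le b$, gives $(b-i+1)\Var_{P_1}h\le1/4$.

If $D\ne0$, the score $(h-\E_{P_1}h)/D$ is admissible in \eqref{eq:omega}. Therefore $\omega^2(i-a,b-i+1)\le1/(2D^2)$.
\end{proof}

\begin{lemma}\label{lem:omega}
For $P_0\ne P_1$ and $0<x<1$,
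\[
 \omega^2(x,1-x)=\frac1{\mathcal I(x)}-x(1-x),\qquad
 \mathcal I(x)=\int\frac{(f_0-f_1)^2}{xf_0+(1-x)f_1},
\]
and a bounded score attains the infimum. In particular, $r_*=2/\mathcal I(1/2)-1/2$, which vanishes exactly when $P_0$ and $P_1$ are mutually singular.
\end{lemma}
\begin{proof}
Let $f=xf_0+(1-x)f_1$. For an admissible score $h$,
\[
 \Var_fh=x\Var_{P_0}h+(1-x)\Var_{P_1}h+x(1-x).
\]
Applying the Cauchy--Schwarz inequality to $1=\int(h-\E_fh)(f_0-f_1)$ gives $\Var_fh\ge1/\mathcal I(x)$. Equality holds for a suitable affine function of $(f_0-f_1)/f$, which is bounded. Finally, $\mathcal I(1/2)\le4$, with equality exactly when $f_0f_1=0$ almost everywhere.
\end{proof}

\end{document}
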